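# HOW MANY POINT SENSORS ARE NEEDED FOR MEMORYLESS SAMPLED-DATA BOUNDARY CONTROL OF 1-D HYPERBOLIC PDES WITH NON-LOCAL TERMS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved that backstepping with Zero-Order-Hold (ZOH) stabilizes 1-D hyperbolic PDEs with non-local terms at any prescribed rate, under every sufficiently fine sampling schedule. This paper studies how far their theorem extends to linear memoryless feedback from $N$ point sensors. For their own example, when the integral of the non-local coefficient exceeds 2, every such feedback is unstable under all sufficiently fast periodic sampling. The threshold 2 is sharp for a constant coefficient. Above it, stability for all periods in $[\delta,T]$ requires at least of the order of $\ln(1/\delta)$ sensors as $\delta\to0$, provided that either the gain stays bounded or the sensors stay away from the actuator.

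This order is optimal. For every plant with $C^1$ coefficients, every rate and sufficiently small $T$, there are $O(\ln(1/\delta))$ sensors that meet both provisos and work for all schedules with gaps in $[\delta,T]$. The bound on the sup-norm overshoot grows like an arbitrarily small power of $1/\delta$.

## 1. Introduction

Sampled-data control of PDEs usually treats fast sampling as harmless: stability is guaranteed as soon as the gaps between sampling times are small enough. Karafyllis and Krstic [12] proved such a result for first-order hyperbolic PDEs with non-local terms, by emulating the backstepping feedback of [13] (see [5] for $2\times2$ systems). Their controller reads the whole profile of the state, and they proposed simultaneous sampling in space and time as future work. For parabolic PDEs with in-domain actuation, a fixed finite set of point sensors can serve all sufficiently fine schedules [7]. Sampled-data observers for hyperbolic PDE-ODE loops were developed in [1].

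The closest earlier work concerns distributed delays. Engelborghs, Dambrine and Roose [6] and Mondié, Dambrine and Santos [16] showed that a quadrature approximation of a predictor feedback destabilizes the loop when the controller's own difference equation is unstable. Low-pass filters remove this difficulty (see [17], and [15] for hyperbolic PDEs). Instability under fast sampling also occurs in PID control [14], and limits of stabilizability by proportional boundary feedback are known for $2\times2$ systems [3,10]. These results concern particular families of controllers. To our knowledge, no result bounds the number of sensors over all choices of positions and weights in terms of the sampling rate.

The present paper gives such bounds for linear memoryless feedback. For the example of [12], beyond an explicit threshold, no finite set of sensors serves all sufficiently fine schedules. If the gaps may be as short as $\delta$, and the gain is bounded or the sensors are separated from the actuator, then of the order of $\ln(1/\delta)$ sensors are needed (Theorem 2.1). Equally spaced sensors with bounded gain must be exponentially more numerous. The logarithmic bound extends to every plant with non-zero backstepping gain, for quadrature-type weights and large decay rates (Theorem 2.2). A random placement attains the bound, for all schedules with gaps in $[\delta,T]$ at once (Theorem 2.3).

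The lower bounds use the mechanism of [6,16], by which unstable roots of a difference equation recur at high frequency. We bound the frequency of the first recurrence, and show that no choice of weights avoids unstable roots. The construction borrows from Alon and Roichman [2] the idea that logarithmically many random shifts have a spectral gap. Its main step turns this gap into a contraction in a norm that no sampling schedule can amplify by more than a constant.

Section 2 states the results. Sections 3 and 4 contain the proofs. Section 5 shows by an example that the threshold is sharp, and Section 6 concludes.

**Notation.**

* $\mathrm i$ is the imaginary unit and $\mathrm{Dir}_z$ is the unit mass at $z$. The total variation norm of a measure $c$ is $\|c\|$.
* $y[t]$ is the profile $y(t,\cdot)$. The norm $\|\cdot\|_\infty$ is the pointwise supremum, taken over $(0,1]$ for profiles.
* $V(x)$ is the total variation of $x:\mathbb R\to\mathbb R$. In convolutions, kernels on $[0,1]$ are extended by zero.
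* $C$ denotes constants that may change from line to line.

## 2. Main Results

The plant is

$$\frac{\partial y}{\partial t}(t,z)+\frac{\partial y}{\partial z}(t,z)=g(z)y(t,1)+\int_z^1f(z,w)y(t,w)\,dw,\tag{2.1}$$

$$y(t,0)=u(t)-\int_0^1p(w)y(t,w)\,dw,\tag{2.2}$$

for $t\ge0$ and $z\in[0,1]$, where $f,g,p$ are of class $C^1$. A *schedule* is a sequence $0=\tau_0<\tau_1<\dots$ tending to infinity. It has *period* $h$ if $\tau_i=ih$. A *point feedback* with $N$ sensors is a law

$$u(t)=\sum_{j=1}^Nc_j\,y(\tau_i,z_j),\qquad t\in[\tau_i,\tau_{i+1}),\tag{2.3}$$

with real weights $c_j$ and distinct positions $z_j\in(0,1]$. We identify it with the measure $c=\sum c_j\mathrm{Dir}_{z_j}$ and call $\|c\|=\sum|c_j|$ its *gain*.

Solutions are understood through an Integral Delay Equation (IDE), as in [11,12]. Let $k,l\in C^1$ be the direct and inverse backstepping kernels [13], and define

$$\kappa(w):=p(w)+k(0,w),\qquad \tilde k(w):=\kappa(w)+\int_0^w\kappa(z)l(z,w)\,dz .$$

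The solution with initial condition $y_0$ is

$$y(t,z)=v(t-z)+\int_z^1l(z,w)v(t-w)\,dw,\tag{2.4}$$

where $v(-z)=y_0(z)-\int_z^1k(z,w)y_0(w)\,dw$ for $z\in(0,1]$, and

$$v(t)+(\tilde k*v)(t)=u(t),\qquad t\ge0.\tag{2.5}$$

Since $z_j>0$, equations (2.3)–(2.5) determine $v$ uniquely, one sampling interval at a time. Notice that $\int_0^1\kappa(z)y(t,z)\,dz=(\tilde k*v)(t)$.

A feedback *achieves the rate* $\sigma\ge0$ under a schedule if there is $G$ such that

$$\|y[t]\|_\infty\le Ge^{-\sigma t}\|y_0\|_\infty\quad\text{for all }t\ge0,\ y_0\in C^1([0,1]).\tag{2.6}$$

The constant $G$ may depend on the feedback and on the schedule. The case $\sigma=0$ is Lyapunov stability.

Theorem 2.1 of [12] shows that for every $\sigma>0$ there is $T>0$ such that the held input $\int_0^1\kappa(z)y(\tau_i,z)\,dz$ achieves the rate $\sigma$ under all schedules with gaps at most $T$. It is illustrated there by the plant

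$$g(z)=Ae^{rz},\qquad f\equiv0,\qquad p\equiv0,\tag{2.7}$$

where $A>0$. We allow any $r\ge0$.

**Theorem 2.1:** *Consider the plant (2.7). Let $T\in(0,1]$, and let $\sigma\ge0$ satisfy*

$$Ae^r\int_0^1e^{-\xi w}dw>2,\qquad \xi:=\max\Big(r-\sigma,\frac{r-\sigma}2\Big).\tag{2.8}$$

*Then each point feedback fails to achieve the rate $\sigma$ for all sufficiently small periods. Moreover, point feedbacks that achieve the rate $\sigma$ for every period in $[\delta,T]$ obey the following bounds.*

**(a)** *For all $d,\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$ and all sensors lie in $[d,1]$, then, whatever the gain,*
$$N\ge(1-\varepsilon)\frac{\ln(1/\delta)}{\ln\lceil4/d\rceil}.$$

**(b)** *For every $B>0$ there are $b,\delta_0>0$ such that, if $\delta\le\delta_0$ and $\|c\|\le B$, then $N\ge b\ln(1/\delta)$, whatever the positions. If in addition $z_j=j/N$, then $N\ge b/\delta$.*

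For $\sigma=0$, condition (2.8) reads $\int_0^1g(z)\,dz>2$. For any $A>0$, it holds when $\sigma$ is large.

The next result covers general plants and needs only one sampling period. It concerns weights of quadrature type:

$$\sum_{z_j\le z}|c_j|\le Bz\quad\text{for all }z\in(0,1].\tag{2.9}$$

**Theorem 2.2:** *Consider (2.1), (2.2) with $\kappa\not\equiv0$. For every $B>0$ there are $\sigma_0,b,h_0>0$ with the following property. If a point feedback satisfies (2.9) and achieves the rate $\sigma_0$ for some period $h\le h_0$, then $N\ge b\ln(1/h)$.*

The logarithmic bounds are attained.

**Theorem 2.3:** *Consider (2.1), (2.2). For all $\sigma>0$ and $\gamma\in(0,1/2]$ there are $T,d\in(0,1/2]$ and $G,\bar b>0$ with the following property. For every $\delta\in(0,T]$ there is a point feedback with $N\le\bar b\ln(1/\delta)$ sensors in $[d,1]$, satisfying (2.9) with $B=2\|\kappa\|_\infty$, such that*

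$$\|y[t]\|_\infty\le Ge^{-\sigma t}\min\big(\delta^{-\gamma}\|y_0\|_\infty,\ \|y_0\|_{C^1}\big),\qquad t\ge0,\tag{2.10}$$

*for every $y_0\in C^1([0,1])$ and every schedule with $\delta\le\tau_{i+1}-\tau_i\le T$ for all $i$.*

Three ideas drive the proofs.

**Idea 1:** By Dirichlet's approximation theorem, all $N$ sensors are nearly in phase at some high frequency, which is at most exponential in $N$. If the sampling resolves that frequency, then $D(s)=1-\sum c_je^{-sz_j}$ must be stable, in addition to the continuous-time closed loop.

**Idea 2:** A stable $D$ obeys a minimum-phase inequality on the real axis. Under (2.8), this inequality forces a real closed-loop root to the right of $-\sigma$.

**Idea 3:** Sample-and-hold increases neither the sup-norm nor the total variation. Convolution with the error of a random quadrature rule, followed by sampling, produces the sum of a function with small sup-norm and a function with small variation. It is therefore a contraction in an intermediate norm.

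**Remark 2.4:**

**(i)** For the plant (2.7) under (2.8) and small $T$, the least number of sensors is of exact order $\ln(1/\delta)$ in class (a) with small $d$, and in class (b) with $B\ge2\|\kappa\|_\infty$. The order is the same for periodic and for arbitrary schedules with gaps in $[\delta,T]$.

**(ii)** The lower bounds put no restriction on the overshoot $G$. In (2.10), the sup-norm overshoot bound depends on $\delta$, while the bound in terms of $\|y_0\|_{C^1}$ does not.

## 3. Proofs of Theorems 2.1 and 2.2

For a finite real measure $c$ on $[0,1]$, define the entire functions

$$P(s):=1+\int_0^1\tilde k(w)e^{-sw}dw,\qquad\psi_s(z):=e^{-sz}+\int_z^1l(z,w)e^{-sw}dw,$$

$$D(s):=1-\int e^{-sz}dc(z),\qquad F(s):=P(s)-\int\psi_s\,dc .$$

Integration by parts gives $P(s)=1+O(1/|s|)$ in vertical strips. Given $h\in(0,1]$, put $s_m:=s+2\pi\mathrm im/h$. We call $s$ *regular* if $|\operatorname{Im}s|<2\pi/h$ and $P(s_m)\ne0$ for all integers $m\ne0$. The regular points form an open set.

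The first fact describes the modes of the sampled loop.

**Fact I:** *For regular $s$ there is a non-zero profile $Y_{h,s}$, holomorphic and locally uniformly bounded in $s$, and continuous in $z$ except for jumps at multiples of $h$, with the following properties.*

*(i) If a point feedback $c$ achieves the rate $\sigma$ for the period $h$, then*
$$\Delta(s):=P(s)-\int Y_{h,s}\,dc$$
*has no regular zero with $\operatorname{Re}s>-\sigma$.*

*(ii) As $h\to0$, the point $s$ is regular and $Y_{h,s}(z)=\psi_s(z)+O(h)$.*

*(iii) As $\omega\to\infty$ with $\omega\le\pi/h$, the point $s+\mathrm i\omega$ is regular and*
$$Y_{h,s+\mathrm i\omega}(z)=\exp\big(-sz-\mathrm i\omega h\lceil z/h\rceil\big)+O(1/\omega).$$

*Statements (ii) and (iii) hold uniformly for $z\in(0,1]$ and $s$ in a compact set.*

**Proof of Fact I:** Let $U(t):=e^{sh\lfloor t/h\rfloor}$. The $h$-periodic function $e^{-st}U(t)$ has Fourier coefficients

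$$a_0=\int_0^1e^{-shw}dw\ne0,\qquad a_m=\frac{1-e^{-sh}}{hs_m}\quad(m\ne0).$$

Define, for $t\in\mathbb R$,

$$v(t):=P(s)U(t)+a_0(1-P(s))e^{st}+P(s)\sum_{m\ne0}a_m\Big(\frac1{P(s_m)}-1\Big)e^{s_mt}.\tag{3.1}$$

The terms of the series are $O(m^{-2})$, so $v-P(s)U$ is continuous. The Fourier coefficients of $e^{-st}v(t)$ are $a_0$ for $m=0$ and $P(s)a_m/P(s_m)$ otherwise. Hence

$$v+\tilde k*v=P(s)U\quad\text{everywhere},\qquad v(t+h)=e^{sh}v(t).\tag{3.2}$$

Let $Y_{h,s}$ be the profile (2.4) at $t=0$. It is non-zero because $a_0\neq0$ and (2.4) is invertible.

(i) If $\Delta(s)=0$, then (3.2) gives a complex closed-loop solution with $y[ih]=e^{sih}Y_{h,s}$. Estimate (2.6) extends to piecewise continuous initial data. Indeed, such data are pointwise limits of $C^1$ functions with no larger sup-norm. The corresponding solutions converge pointwise, by dominated convergence and induction on the sampling intervals. Applying (2.6) to real and imaginary parts gives $\operatorname{Re}s\le-\sigma$.

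In both (ii) and (iii), the shifted points with $m\ne0$ lie in a fixed vertical strip and have imaginary part at least $|m|/h$ in modulus. This gives regularity, and shows that the series in (3.1) is $O(h)$ on $[-1,0]$.

(ii) Here $a_0=1+O(h)$ and $U(t)=e^{st}+O(h)$. Thus $v(t)=e^{st}+O(h)$ on $[-1,0]$.

(iii) Here $P(s+\mathrm i\omega)=1+O(1/\omega)$ and $h\le\pi/\omega$. Thus $v=U+O(1/\omega)$ on $[-1,0]$, where $U$ is formed with $s+\mathrm i\omega$. Since $|1-e^{(s+\mathrm i\omega)h}|\ge2\omega h/\pi-Ch$, a geometric sum shows that the integral of $U$ over any subinterval of $[-1,0]$ is $O(1/\omega)$. After an integration by parts, the integral term in (2.4) is therefore $O(1/\omega)$. Finally, $U(-z)=e^{-(s+\mathrm i\omega)h\lceil z/h\rceil}$ and $h\lceil z/h\rceil=z+O(h)$. ◁

**Fact II:** *Let point feedbacks $c^n$ achieve the rate $\sigma$ for periods $h_n$. Suppose that their functions $D_n,F_n$ converge locally uniformly to $D,F$, and that there are $0<\omega_n\le\pi/h_n$ with*

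$$\frac{1+\|c^n\|}{\omega_n}\to0,\qquad\int\big|e^{\mathrm i\omega_nh_n\lceil z/h_n\rceil}-1\big|\,d|c^n|(z)\to0.\tag{3.3}$$

*Then each of $D,F$ is either identically zero or has no zero in $\operatorname{Re}s>-\sigma$.*

*Such $\omega_n$ exist for large $n$ if the gains are bounded, $h_n\to0$, and either $N_n=o(\ln(1/h_n))$, or $z_j=j/N_n$ and $N_nh_n\to0$.*

**Proof of Fact II:** By Fact I, $\Delta_n(s)\to F(s)$ and $\Delta_n(s+\mathrm i\omega_n)\to D(s)$ locally uniformly. Hurwitz's theorem gives the first claim.

For the second claim it suffices to have $\omega_n\to\infty$, $\omega_nh_n\to0$ and $\max_j|e^{\mathrm i\omega_nz_j}-1|\to0$. Dirichlet's theorem states that, for real $\alpha_1,\dots,\alpha_N$ and an integer $R\ge1$, some integer $m\in[1,R^N]$ satisfies $\operatorname{dist}(m\alpha_j,\mathbb Z)<1/R$ for all $j$.

In the first case, apply it with $R=\lfloor h_n^{-1/(2N_n+2)}\rfloor\to\infty$ and $\alpha_j=Rz_j$, and take $\omega_n=2\pi mR\le2\pi h_n^{-1/2}$. In the second case, take $\omega_n=2\pi m_nN_n$ with integers $m_n\to\infty$ slowly enough. ◁

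For the plant (2.7) we have $l(z,w)=-Ae^{r(z-w+1)}$ and $\tilde k=l(0,\cdot)$ (see [12]). A direct computation gives $P(s)=\psi_s(0)$ and

$$F(s)=D(s)-Ae^r\,\frac{D(s)-e^{-(r+s)}D(-r)}{r+s}.\tag{3.4}$$

The next fact shows that $D$ and $F$ cannot both be stable.

**Fact III:** *Assume (2.8). Let $D$ be entire, real on $\mathbb R$, and without zeros in $\operatorname{Re}s>-\sigma$. Suppose that*

$$|D(s)|\le C(1+|s|)(1+e^{-\operatorname{Re}s}),\qquad\limsup_{x\to+\infty}x^{-1}\ln|D(x)|=0.\tag{3.5}$$

*Then the function $F$ given by (3.4) takes both signs on $(-\sigma,\infty)$.*

**Proof of Fact III:** Fix $x_0\ge-\sigma$. The function $E(s):=D(x_0+s)/(1+s)$ is bounded and zero-free in the right half-plane, and analytic across the imaginary axis. By the canonical factorization [8, Ch. II], it is an outer function times $e^{-as}$ for some $a\ge0$. By (3.5), $a=0$.

The function $e^{-s}D(x_0-s)/(1+s)$ is also bounded in the right half-plane, and has the same modulus as $E$ on the imaginary axis. Since $E$ is outer, this function is dominated by $|E|$ in the half-plane. Consequently, for real $x_1,x_2$,

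$$|D(x_1)|\le e^{(x_2-x_1)/2}|D(x_2)|\qquad\text{if }x_1\le x_2\text{ and }x_1+x_2\ge-2\sigma.\tag{3.6}$$

We may assume that $D>0$ on $(-\sigma,\infty)$. Let $x>\xi$, $x\ne0$, and put $s=2x-r$. Then $s>-\sigma$ and $s-r>-2\sigma$. If $x>0$, (3.6) gives $|D(-r)|\le e^xD(s)$. If $x<0$, it gives $D(-r)\ge e^xD(s)$. In both cases (3.4) yields

$$F(s)\le D(s)\Big(1-\frac{Ae^r}2\cdot\frac{1-e^{-x}}x\Big).$$

By (2.8), this is negative for $x$ close to $\xi$. For large $x$ we have $F(s)\ge D(s)\big(1-Ae^r(1+e^{-x})/(2x)\big)>0$. ◁

The last fact shows that stability itself limits the weights.

**Fact IV:** *For the plant (2.7) there are $s_1\ge1$ and $C$, independent of $h$, with the following properties.*

*(i) The function $s\mapsto Y_{h,s}(z)/P(s)$ extends holomorphically to $\operatorname{Re}s>s_1$ with period $2\pi\mathrm i/h$, and is bounded there by $Ce^{-z\operatorname{Re}s}$.*

*(ii) Let $K=\lceil1/T\rceil$. If a point feedback has its sensors in $[d,1]$ and achieves a rate $\sigma\ge0$ for all periods in $[d/K,T]$, then $M:=\max_{t\le1}|c((0,t])|$ is bounded by a constant depending only on $A,r,T$.*

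**Proof of Fact IV:** Choose $s_1\ge1$ with $\int_0^1|\tilde k(w)|e^{-s_1w}dw\le1/2$. For $\operatorname{Re}s>s_1$, convolution with $\tilde k$ has norm at most $1/2$ for the norm $\sup_{t\in\mathbb R}e^{-t\operatorname{Re}s}|x(t)|$. By (3.2), $v/P(s)$ is the unique solution of $x+\tilde k*x=U$ with finite norm, and its norm is at most 2. Since $U$ is holomorphic and periodic in $s$, (i) follows.

Let $\Theta(t,z)$ be the response of the plant to $u\equiv1$ from the zero state, and put $\beta(t):=\int\Theta(t,z)\,dc(z)$. For $t\le1$ the non-local term has not yet acted. Hence $\Theta(t,z)=\mathbf 1_{z\le t}$ and $\beta(t)=c((0,t])$. By (2.4) and (2.5), the sup-norm and the variation of $\Theta[t]$ are at most $Ce^{s_1t}$ for all $t$. Summation by parts gives $|\beta(t)|\le CMe^{s_1t}$.

With $q=e^{-sh}$ we have $U(t)=(1-q)\sum_{m\in\mathbb Z}q^m\mathbf 1_{t\ge-mh}$. By superposition and uniqueness,

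$$\frac{\Delta(s)}{P(s)}=(1-q)Z(q),\qquad Z(q):=\sum_{m\ge0}\big(1-\beta(mh)\big)q^m .$$

Choose $t\in[d,1]$ with $|\beta(t)|=M$, and take $h=t/K$. On the disc $|q|\le e^{-s_1}/2$, the function $Z$ has no zeros by Fact I(i), and $|Z|\le C(1+M)$. Also $Z(0)=1$.

By the Borel–Carathéodory inequality, the first $K$ Taylor coefficients of $\ln Z$ are $O(\ln(2+M))$. The coefficient $1-\beta(t)$ of $q^K$ in $Z$ is a fixed polynomial of degree $K$ in these coefficients. Therefore $M-1\le C_K\ln^K(2+M)$, which bounds $M$. ◁

**Proof of Theorem 2.1:** Suppose that a fixed feedback achieves the rate $\sigma$ for periods $h_n\to0$. Its function $D$ tends to 1 at $+\infty$ and so satisfies (3.5). By Fact II, $D$ has no zeros in $\operatorname{Re}s>-\sigma$. By Fact III, $F$ has a zero there and is not identically zero. This contradicts Fact II and proves the first assertion.

*Part (a).* Let $R=\lceil4/d\rceil$. If the claim fails, there are feedbacks as in (a) with $\delta=\delta_n\to0$ and $R^N\le\delta^{-(1-\varepsilon)}$. By Fact IV, the functions $\beta_n(t)=c^n((0,t])$ are uniformly bounded. Hence $\|c^n\|\le CN\le C\ln(1/\delta)$. Moreover,

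$$D_n(s)=1-\beta_n(1)e^{-s}-s\int_d^1\beta_n(z)e^{-sz}dz .$$

A subsequence therefore converges locally uniformly to a function $D$ that tends to 1 at $+\infty$ and satisfies (3.5). The functions $F_n$ converge to the function $F$ given by (3.4).

Put $Q=\lceil\ln^2(1/\delta)\rceil$. Dirichlet's theorem gives integers $m\in[1,R^N]$ and $n_j$ with $|mQz_j-n_j|<d/4\le z_j/4$. Define $h$ by $1/h=2mQ-1/2$. Then

$$2n_j-1<z_j/h<2n_j,$$

so every $\lceil z_j/h\rceil$ is even. Also $Q\le1/h\le2Q\delta^{-(1-\varepsilon)}$, so $h\in[\delta,T]$ for large $n$. Thus (3.3) holds with $\omega=\pi/h$, and Facts II and III again contradict each other.

*Part (b).* If either claim fails, there are $\delta_n\to0$ and feedbacks $c^n$ as in (b) for which the last statement of Fact II applies with $h_n=\delta_n$. Along a subsequence, $c^n\to c$ and $|c^n|\to\bar c$ weak-$*$ on $[0,1]$. Put $\mu:=\mathrm{Dir}_0-c$. The limit functions are $D(s)=\int e^{-sz}d\mu$ and $F(s)=\int\psi_s\,d\mu$.

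For $\mu\neq0$, the Laplace transform satisfies $\limsup_{x\to+\infty}x^{-1}\ln|D(x)|=-\min\operatorname{supp}\mu$. So if $0\in\operatorname{supp}\mu$, then (3.5) holds, and Facts II and III give a contradiction.

It remains to exclude $0\notin\operatorname{supp}\mu$, which may occur when sensors approach the actuator. Fix $h\in(0,T]$ such that $\bar c$ has no atom at a positive multiple of $h$. This excludes only countably many $h$. By (3.2) and $\tilde k=l(0,\cdot)$, we have $Y_{h,s}(0+)=P(s)e^{-sh}$. Extended by this value at $z=0$, the profile is continuous $\bar c$-almost everywhere. Hence, locally uniformly on the regular set,

$$\Delta_n(s)\to P(s)(1-e^{-sh})+\int Y_{h,s}\,d\mu .\tag{3.7}$$

*Case 1: $\mu=0$.* We have $P(s)=1-Ae^r\int_0^1e^{-(r+s)w}dw$, and (2.8) gives $P(-\sigma)<0$. So $P$ has a real zero greater than $-\sigma$, which is regular for small $h$. By (3.7) and Hurwitz's theorem, $\Delta_n$ has a zero nearby for large $n$. This contradicts Fact I(i).

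*Case 2: $\mu\ne0$ and $a:=\min\operatorname{supp}\mu>0$.* Put $H_h(s):=P(s)^{-1}\int Y_{h,s}\,d\mu$ for $\operatorname{Re}s>s_1$. By Fact IV(i), $|H_h(s)|\le Ce^{-a\operatorname{Re}s}$. By (3.7), periodicity and Hurwitz's theorem, $1-e^{-sh}+H_h(s)$ has no zeros in this half-plane. So

$$W(s):=\ln\Big(1+\frac{H_h(s)}{1-e^{-sh}}\Big)$$

has a holomorphic branch there that is $O(e^{-a\operatorname{Re}s})$ as $\operatorname{Re}s\to\infty$, for fixed $h$. Since $|1-e^{-sh}|\ge h/2$, we have $\operatorname{Re}W\le L:=\ln(C/h)$, with $C>1$ independent of $h$.

The function $\Phi:=W/(2L-W)$ satisfies $|\Phi|\le1$, and $e^{as}\Phi(s)$ is bounded. The Phragmén–Lindelöf principle gives $|\Phi(s)|\le e^{-a(\operatorname{Re}s-s_1)}$.

We have $F\not\equiv0$. Otherwise (3.4) at $s=Ae^r-r$ would give $D(-r)=0$, and then $D\equiv0$. So there is a real $s_2>s_1$, independent of $h$, with $F(s_2)\ne0$ and $e^{-a(s_2-s_1)}\le1/5$. Since $W=2L\Phi/(1+\Phi)$, we get $|W(s_2)|\le L/2$.

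On the other hand, Fact I(ii) gives $H_h(s_2)\to F(s_2)/P(s_2)\ne0$ as $h\to0$. Hence $\operatorname{Re}W(s_2)=L+O(1)$. This is a contradiction for small $h$. ◁

**Proof of Theorem 2.2:** If the theorem fails, there are feedbacks $c^n$ satisfying (2.9) that achieve the rate $n$ for periods $h_n\to0$, with $N_n=o(\ln(1/h_n))$. A subsequence converges weak-$*$ to a measure $c$, which has no atom at 0 by (2.9). Thus the limits $D$ and $F$ tend to 1 at $+\infty$.

By Fact II, applied for every $\sigma$, these functions have no zeros in $\mathbb C$. They are of exponential type, so Hadamard's theorem gives $D\equiv F\equiv1$. Hence $c=0$ and $P\equiv1$. It follows that $\tilde k\equiv0$, and so $\kappa\equiv0$, contrary to the hypothesis. ◁

## 4. Proof of Theorem 2.3

In this section, $C$ depends only on the plant. Let $\eta\in(0,1/2]$, to be chosen at the end, and set $T=\eta$ and $d=\eta^2$. Call $\rho$ *dyadic* if $\rho=2^{-m}$ for an integer $m\ge0$. Let $\rho_0$ be the largest dyadic number not exceeding $\eta^3\delta/8$, and put

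$$N:=\big\lceil16d^{-2}\ln(224/\rho_0)\big\rceil.\tag{4.1}$$

Divide $[d,1]$ into $N$ equal intervals. Choose $z_j$ uniformly in the $j$-th interval, independently, and set $c_j=\kappa(z_j)/N$. At most $Nz+1\le2Nz$ sensors lie in $(0,z]$ when $z\ge d$. So (2.9) holds with $B=2\|\kappa\|_\infty$.

**Fact V:** *With probability at least $1/2$, for $\varphi\in\{1,\kappa\}$, all dyadic $\rho\ge\rho_0$ and all real $\theta$,*

$$\Big|\frac1N\sum_j\varphi(z_j)e^{\mathrm i\theta\lceil z_j/\rho\rceil}-\int_0^1\varphi(z)e^{\mathrm i\theta\lceil z/\rho\rceil}dz\Big|\le3d\,\|\varphi\|_\infty.\tag{4.2}$$

**Proof of Fact V:** We may assume $\|\varphi\|_\infty=1$. The expectation of the average differs from the integral by at most $2d$. The deviation from the expectation is a trigonometric polynomial in $\theta$ of degree at most $1/\rho$. By Bernstein's inequality, its maximum modulus is at most twice its maximum over $7/\rho$ equally spaced points.

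At each such point, the deviation exceeds $d/2$ with probability at most $4e^{-Nd^2/16}$, by Hoeffding's inequality for the real and imaginary parts. There are at most $28/\rho_0$ such events in total, so (4.1) gives the claim. ◁

Fix positions that satisfy (4.2), and let $\nu:=c-\kappa(z)\,dz$. Then $\|\nu\|\le C$. Fix any schedule with gaps in $[\delta,T]$, and extend it by $\tau_i=iT$ for $i<0$. Define $(Sx)(t):=x(\tau_i)$ for $t\in[\tau_i,\tau_{i+1})$. Then

$$\|Sx\|_\infty\le\|x\|_\infty,\qquad V(Sx)\le V(x).\tag{4.3}$$

The following fact is the main step. The scale at which (4.2) is used depends on the variation of the signal, and not on the schedule.

**Fact VI:** *Let $x$ be supported in an interval of length 1, with $\|x\|_\infty=1$ and $n:=V(x)<\infty$. Then $S(\nu*x)=x_1+x_2$, where both terms are supported in an interval of length 4 and*

$$\|x_1\|_\infty\le C\eta,\qquad V(x_2)\le C\eta n.\tag{4.4}$$

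**Proof of Fact VI:** If $n\ge1/(\eta\delta)$, take $x_1=0$. The function $S(\nu*x)$ is bounded by $C$ and has at most $C/\delta$ steps, so (4.4) holds.

Otherwise, choose a dyadic $\rho$ with $\eta^2/(8n)<\rho\le\eta^2/(4n)$. This is possible because $n\ge2$, and it gives $\rho\ge\rho_0$. By (4.3), it suffices to decompose $\nu*x$.

For integers $a,b$, let $I_a:=[a\rho,(a+1)\rho)$, and let $V_b$ be the variation of $x$ on $[b\rho,(b+2)\rho]$. Then $\sum_bV_b\le2n$. Put $m_j:=\lceil z_j/\rho\rceil$. For $t\in I_a$,

$$(\nu*x)(t)=X_a+\frac1N\sum_j\kappa(z_j)R_{a,j}(t)+R_a(t),\tag{4.5}$$

where

$$X_a:=\int x\big((a-\lceil z/\rho\rceil)\rho\big)\,d\nu(z),\qquad R_{a,j}(t):=x(t-z_j)-x\big((a-m_j)\rho\big).$$

The remainder $R_a$ comes from the density $\kappa$, and $|R_a|\le\|\kappa\|_\infty\,\rho\sum_bV_b\le C\eta^2$. On $I_a$ we have $|R_{a,j}|\le\min(2,V_{a-m_j})$. Also $V(R_{a,j}\mathbf 1_{I_a})\le3V_{a-m_j}$.

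At most $2/\rho\le16n/\eta^2$ of the values $x(b\rho)$ are non-zero. Parseval's identity and (4.2) give $\sum_aX_a^2\le C\eta^2n$. Hence

$$\sum_{|X_a|>\eta}|X_a|\le C\eta n.\tag{4.6}$$

For $\lambda\ge0$, let $E_\lambda:=\{b:V_b>\lambda\}$. Let $\pi_\lambda(a)$ be the fraction of indices $j$ with $a-m_j\in E_\lambda$. If $\lambda\ge\eta$, then $|E_\lambda|\le2n/\eta$, and so

$$\int_0^1\mathbf 1_{E_\lambda}(a-\lceil z/\rho\rceil)\,dz\le\rho|E_\lambda|\le\eta/2.$$

By (4.2) with $\varphi=1$, the difference between $\pi_\lambda(a)$ and this integral has squared $\ell^2$ norm in $a$ at most $9\eta^4|E_\lambda|$. Therefore

$$\#\{a:\pi_\lambda(a)>\eta\}\le36\eta^2|E_\lambda|\qquad\text{for }\lambda\ge\eta.$$

Let $q_a$ be the least $\lambda\ge0$ with $\pi_\lambda(a)\le\eta$. Then $q_a>\lambda$ exactly when $\pi_\lambda(a)>\eta$. Integrating over $\lambda$, we obtain

$$\sum_{q_a>\eta}q_a\le36\eta^2\Big(\eta|E_\eta|+\int_\eta^\infty|E_\lambda|\,d\lambda\Big)=36\eta^2\sum_{V_b>\eta}V_b\le72\eta^2n.\tag{4.7}$$

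Define, for $t\in I_a$,

$$\bar x_2(t):=X_a\mathbf 1_{|X_a|>\eta}+\frac{\mathbf 1_{q_a>\eta}}N\sum_{j:\,V_{a-m_j}\le q_a}\kappa(z_j)R_{a,j}(t).$$

By (4.6) and (4.7), $V(\bar x_2)\le C\eta n$. The terms of (4.5) that remain in $\bar x_1:=\nu*x-\bar x_2$ are:

* $R_a$, and $X_a$ when $|X_a|\le\eta$;
* at most $\eta N$ summands with $V_{a-m_j}>q_a$, each bounded by $2\|\kappa\|_\infty/N$;
* when $q_a\le\eta$, the other summands, each bounded by $\eta\|\kappa\|_\infty/N$.

Thus $\|\bar x_1\|_\infty\le C\eta$. All these terms vanish at distance more than $2\rho$ from $\operatorname{supp}x+[0,1]$. Take $x_1=S\bar x_1$ and $x_2=S\bar x_2$. ◁

**Proof of Theorem 2.3:** Put $\nu^\sharp(w):=\int_{(0,w]}l(z,w)\,d\nu(z)$ for $w\in[0,1]$. This is the quadrature error for the function $z\mapsto\kappa(z)l(z,w)\mathbf 1_{z\le w}$, whose sup-norm and variation are at most $C$. Each of the $N$ intervals contains one sensor, so $\|\nu^\sharp\|_\infty\le C(d+1/N)\le C\eta^2$. By (2.3)–(2.5), the closed loop is

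$$v(t)=(\mathcal Kv)(t)\ \text{ for }t\ge0,\qquad\mathcal Kx:=S(\nu*x)+S(\nu^\sharp*x)+(S-I)(\tilde k*x).\tag{4.8}$$

We use a norm modelled on the $J$-method of real interpolation [4]. For compactly supported $x$ of bounded variation, let

$$J(x):=\|x\|_\infty^{1-\gamma}V(x)^\gamma,\qquad\|x\|_*:=\inf\sum_mJ(x_m).$$

The infimum runs over finite decompositions $x=\sum x_m$ in which each term has bounded variation and is supported in an interval of length 1. Clearly $\|x\|_\infty\le\|x\|_*$. If $x$ is supported in an interval of length 4, cutting it into four pieces gives $\|x\|_*\le CJ(x)$.

Let $x$ be as in Fact VI. Since $S(\nu*x)$ has sup-norm at most $C$ and variation at most $Cn$, we also have $V(x_1)\le Cn$ and $\|x_2\|_\infty\le C$. Moreover, $\tilde k*x$ has Lipschitz constant at most $V(\tilde k)\le C$. Thus $\mathcal Kx$ is the sum of four terms with the following bounds:

| term | sup-norm | variation |
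|---|---|---|
| $x_1$ | $C\eta$ | $Cn$ |
| $x_2$ | $C$ | $C\eta n$ |
| $S(\nu^\sharp*x)$ | $C\eta^2$ | $Cn$ |
| $(S-I)(\tilde k*x)$ | $C\eta$ | $Cn$ |

Since $\gamma\le1/2$, the value of $J$ at each term is at most $C\eta^\gamma J(x)$. By homogeneity and the definition of the norm,

$$\|\mathcal Kx\|_*\le C_0\eta^\gamma\|x\|_*$$

for every compactly supported $x$ of bounded variation, where $C_0$ depends only on the plant. Choose $\eta$ so that $C_0\eta^\gamma\le\vartheta:=\min(1/2,e^{-2\sigma})$. This choice is independent of $\delta$, so (4.1) gives $N\le\bar b\ln(1/\delta)$.

Let $v^-$ be the initial history on $[-1,0)$, extended by zero, and let $\zeta:=\mathbf 1_{[0,\infty)}\mathcal Kv^-$. Then $\zeta$ is supported in $[0,2]$, and

$$\|\zeta\|_\infty\le C\|y_0\|_\infty,\qquad V(\zeta)\le CV(v^-)\le C\|y_0\|_{C^1}.$$

On $[0,2]$, $\zeta$ is a step function with at most $C/\delta$ steps minus the Lipschitz function $\tilde k*v^-$. So we also have $V(\zeta)\le C\|y_0\|_\infty/\delta$. Therefore

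$$\|\zeta\|_*\le C\min\big(\delta^{-\gamma}\|y_0\|_\infty,\|y_0\|_{C^1}\big).\tag{4.9}$$

The series $v^-+\sum_{m\ge0}\mathcal K^m\zeta$ converges uniformly and solves (4.8), so it equals $v$. Since $\mathcal K^m\zeta$ is supported in $[0,2m+2]$, we get for $t\ge0$

$$|v(t)|\le\sum_{m\ge t/2-1}\vartheta^m\|\zeta\|_*\le2\vartheta^{-1}e^{-\sigma t}\|\zeta\|_* .$$

Together with (2.4) and (4.9), this proves (2.10). ◁

## 5. Illustrative Example

For the plant (2.7) and $\sigma=r$, condition (2.8) becomes $Ae^r>2$. We show that this threshold is sharp.

**Proposition 5.1:** *Consider (2.7) with $Ae^r<2$, and let $b\in(0,1)$ satisfy $1+b>Ae^r$. There are $\sigma>r$ and $T,G>0$ such that the one-sensor feedback $u(t)=-be^{-r}y(\tau_i,1)$ satisfies (2.6) under every schedule with gaps at most $T$.*

**Proof:** With $a=Ae^r$ and $\lambda=s+r$, we have

$$F(s)=1+be^{-\lambda}-a\,\frac{1-e^{-\lambda}}\lambda .$$

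At $\lambda=0$ this equals $1+b-a>0$. A zero with $\lambda\ne0$ on the imaginary axis would give $|\lambda-a|=|b\lambda+a|$, which is impossible. Zeros with $\operatorname{Re}\lambda\ge0$ satisfy $|\lambda|\le2a/(1-b)$. These statements persist as $a$ decreases to 0, where no such zeros exist. Hence $F$ has no zeros with $\operatorname{Re}\lambda\ge0$.

When $be^\varepsilon<1$, only finitely many zeros have $\operatorname{Re}\lambda\ge-\varepsilon$. So we can choose such an $\varepsilon>0$ for which there are none. Put $\sigma=r+\varepsilon$.

We work with Borel functions that vanish for $t<0$, under the norm $\sup_te^{\sigma t}|x(t)|$. Let $(\Gamma x)(t):=be^{-r}x(t-1)$ and $\Lambda x:=\tilde k*x$, and let $S$ be the sample-and-hold operator. The function $v^+:=v\mathbf 1_{[0,\infty)}$ solves

$$(I+S\Gamma+\Lambda)v^+=\zeta,\tag{5.1}$$

where $\zeta$ comes from the initial history and has norm at most $C\|y_0\|_\infty$.

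Since $\|S\Gamma\|\le be^{\varepsilon+\sigma T}$, the inverses $R=(I+\Gamma)^{-1}$ and $R_S=(I+S\Gamma)^{-1}$ are uniformly bounded for small $T$. Convolutions commute, so

$$(R_S-R)\Lambda=R_S(I-S)\Lambda\Gamma R .$$

This operator has norm $O(T)$, because $\tilde k$ has bounded variation.

The operator $R\Lambda$ is convolution with a kernel that is integrable against $e^{\sigma t}$. The symbol of $I+R\Lambda$ is $F(s)/(1+be^{-\lambda})$, which does not vanish for $\operatorname{Re}s\ge-\sigma$. By the Paley–Wiener theorem [9, Ch. 2], these two properties imply that $I+R\Lambda$ has a bounded inverse. Hence $I+R_S\Lambda$ has a bounded inverse for small $T$, uniformly in the schedule. Estimate (2.6) now follows from (5.1) and (2.4). ◁

For $g\equiv A$, one sensor therefore gives exponential stability under all sufficiently fine schedules when $A<2$. When $A>2$, no finite number of sensors does so, and the number needed for gaps in $[\delta,T]$ is of order $\ln(1/\delta)$ in the sense of Remark 2.4(i).

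For the values $A=r=1$ simulated in [12], condition (2.8) holds with $\sigma=0.4$, since $e(1-e^{-0.6})/0.6>2.04$. The full-state controller of [12] is guaranteed a rate above 1 for all gaps up to $0.1$. No point feedback achieves even the rate $0.4$ for all these schedules.

## 6. Concluding Remarks

The robustness with respect to the sampling schedule proved in [12] does not, in general, survive sampling in space when the feedback is linear and memoryless. Under the hypotheses of Theorems 2.1 and 2.2, faster sampling requires more sensors. The required growth is logarithmic, and it is attained by random placement.

Three questions are left open. The quantitative bounds of Theorem 2.1 do not cover feedbacks whose gain is unbounded while their sensors also approach the actuator. Condition (2.8) is shown to be sharp only for $\sigma=r$. The best dependence of the sup-norm overshoot on $\delta$ is not determined. Finally, the lower bounds do not apply to controllers with an internal state, so they give a quantitative reason for using observers or filters such as those of [1,15,17].
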